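# A short proof for the clique facets of the split-interval coloring polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a graph with integer vertex demands and $c$ consecutive colors, a split-interval coloring meets each demand with at most two intervals, so that adjacent vertices share no color. Delle Donne and Marenco introduced a polytope for this problem. They stated that its clique inequalities induce facets when the clique contains no pair of twins and $c$ exceeds the interval chromatic number plus two maximum-demand terms. In this work we give a short, self-contained proof of their theorem, which uses a single interval coloring and never splits a demand. A small addition shows that twins may be allowed, and that it suffices for $c$ to exceed the interval chromatic number plus the largest demand.

*Keywords:* interval coloring; clique inequalities; polyhedral combinatorics

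## 1. Introduction

Let $G=(V,E)$ be a graph with a demand $d_v\in\{0,1,2,\dots\}$ at each vertex, and suppose that $c$ consecutive colors are available. An *interval coloring* gives each vertex $v$ a block of $d_v$ consecutive colors, with disjoint blocks on adjacent vertices. We write $\chi_{IC}(G,d)$ for the least $c$ for which this is possible. Motivated by berth allocation, where the service of a ship may be interrupted once, Delle Donne and Marenco [2] introduced *split-interval colorings*, in which a demand may be divided between two blocks.

The two blocks are represented in an auxiliary graph $G'=(V',E')$. Each $v\in V$ is replaced by two adjacent *twins* $v$ and $v'$, and each $uv\in E$ is replaced by the four edges between $\{u,u'\}$ and $\{v,v'\}$. We set $v''=v$ and $d_{v'}=d_v$.

In this work we prove the principal facet result of [2], namely its Theorem 1 on the clique inequalities. Two routes to it are outlined in [2]. The first, described for vertices of the original graph, passes the clique inequalities of Marenco and Wagler [4] through the Conversion, Flattening, and Replacement Lemmas. The second enumerates affinely independent points of the face. Neither is written out there, and we know of no published complete proof, so our comparison is with these outlines. The proof below needs no transfer lemma, no result on the interval coloring polytope, no dimension formula, and no verification of affine independence.

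Several ingredients come from earlier work. Ordering variables on edges appear in the orientation model of Borndörfer et al. [1]. We use the standard indirect method for facets [5]. Comparing solutions that differ by a unit shift or a reversed edge, with spare colors providing the room, is customary for interval coloring polytopes (see, e.g., [3, 4]). The observation that splitting adds freedom in building points of the face is made in [2]. Our simplification is to use only the extreme case of this freedom: one twin takes the whole demand, and all the empty twins sit at the origin, where their relative order is unconstrained.

## 2. The split-interval coloring polytope

We recall the formulation of [2], with the colors numbered $0,\dots,c-1$. Each $v\in V'$ receives an interval $[l_v,r_v)$ with integer endpoints and length $w_v:=r_v-l_v$. An empty interval $[a,a)$ still has a position $a$. Each ordered pair $(u,v)$ of adjacent vertices of $G'$ has a binary variable $x_{uv}$. The constraints, for all vertices and all such pairs, are

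$$w_v+w_{v'}=d_v, \tag{1}$$
$$x_{uv}+x_{vu}=1, \tag{2}$$
$$r_u\le l_v+c\,(1-x_{uv}), \tag{3}$$
$$0\le l_v\le r_v\le c. \tag{4}$$

**Definition 1.** *A* solution *is an integer point $(l,r,x)$, with $x$ binary, that satisfies (1)–(4). The polytope $P=P_{SIC}(G,d,c)$ is the convex hull of the solutions.*

By (2), the vector $x$ orients $G'$. We say that $u$ *precedes* $v$, and that $v$ *follows* $u$, if $x_{uv}=1$. In view of (4), constraint (3) requires only that $r_u\le l_v$ whenever $u$ precedes $v$. In particular, an edge between two empty intervals at the same position may be oriented either way.

We use the indirect method in the following form. Let $s$ be an affine function that is nonnegative on $P$, and suppose that the face $F=\{z\in P:s(z)=0\}$ is neither empty nor equal to $P$. *If every affine function vanishing on $F$ agrees on $P$ with a multiple of $s$, then $F$ is a facet.* Indeed, the restrictions to $P$ of these functions form a vector space of dimension $\dim P-\dim F$.

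## 3. Valid inequalities

We write $N_{G'}(i)$ for the neighborhood of $i$ in $G'$. A maximum over the empty set is taken to be $0$.

**Theorem 1** ([2, Theorem 1]). *Let $i\in V'$ and let $K\subseteq N_{G'}(i)$ be a clique of $G'$. Then*

$$l_i\ \ge\ \sum_{k\in K}\bigl(w_k-d_kx_{ik}\bigr) \tag{5}$$

*is valid for $P$. It induces a facet of $P$ provided that $K$ contains no pair of twins and*

$$c>\chi_{IC}(G,d)+\max_{k\in K}d_k+\max_{j\in V'\setminus K}d_j .$$

*Proof.* In any solution, the members of $K$ that precede $i$ occupy disjoint subintervals of $[0,l_i)$, so they contribute at most $l_i$ to the sum. Every other member contributes $w_k-d_k\le0$. Hence (5) is valid. Let $s$ be its left-hand side minus its right-hand side, and call a solution *tight* if $s=0$.

**A family of tight solutions.** Let $D=\max_v d_v$. The hypothesis gives $c>\chi_{IC}(G,d)+D$, so we can fix an interval coloring of $G$ inside $[D+1,c)$. Denote the interval of $v$ by $J_v=J_{v'}$, taking $J_v=[c,c)$ if $d_v=0$.

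A *selection* is a set $S\subseteq V'$ containing exactly one vertex from each pair of twins. Given $S$, assign to each $v\in V'$ the interval

$$\begin{cases}[0,0)&\text{if } v\notin S,\\ [0,d_i)&\text{if } v\in S \text{ and } v=i,\\ J_v&\text{if } v\in S\text{ and } v\ne i.\end{cases}$$

Orient the edges from left to right. Break ties so that unselected vertices precede their selected neighbors and $i$ follows its unselected neighbors, and break any other ties arbitrarily. This defines a solution $z(S)$. It is tight, because $l_i=0$ and, for $k\in K$, the pair $(w_k,x_{ik})$ equals $(d_k,1)$ if $k\in S$ and $(0,0)$ otherwise. If $i\notin S$, moving $i$ to $[1,1)$ gives a solution with $s=1$. Thus the face $F$ defined by (5) is neither empty nor equal to $P$.

Let $g$ be an affine function vanishing on $F$. Using (1) and (2), write $g$ on $P$ in terms of the positions $l_v$ ($v\in V'$), the lengths $w_v$ ($v\in V$), and one $x$-variable per edge. Subtract a multiple of $s$ so that $l_i$ has coefficient zero. It remains to show that $g=0$ on $P$.

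Call a variable *eliminated* once its coefficient is known to be zero. If two tight solutions differ in exactly one variable not yet eliminated, then that variable is eliminated as well.

**Step 1: positions.** Let $v\ne i$, and choose $S$ with $v\in S$ and $i\notin S$. In $z(S)$, all selected intervals start at $D+1$ or later. We may therefore move $v$ to either $[0,d_v)$ or $[1,d_v+1)$, letting it precede all its selected neighbors. No variable of (5) changes, so both solutions are tight. They differ only in $l_v$, which is eliminated.

**Step 2: edges from $i$ to $K$.** Let $k\in K$, and take the solution of Step 1 with $v=k$ at $[0,d_k)$. Move $i$ from $[0,0)$ to $[d_k,d_k)$ and reverse the edge $ik$. This is a solution, since the other neighbors of $i$ end at $0$ or start after $D$. Both sides of (5) now equal $d_k$, so the variable of $ik$ is eliminated.

**Step 3: other edges between non-twins.** For such an edge $uv$, choose $S$ containing neither $u$ nor $v$. Both vertices sit at $[0,0)$ in $z(S)$, so we may reverse $uv$ and change nothing else. The variable of $uv$ does not occur in (5), so it is eliminated.

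**Step 4: the remaining edges.** Each remaining edge joins two twins and does not join $i$ to $K$. As $K$ contains no pair of twins, the edge has an end $v\notin K\cup\{i\}$. Choose $S$ with $v\notin S$. In $z(S)$, move $v$ to $[c,c)$ and let it follow all its neighbors. No variable of (5) changes. The edge $vv'$ is reversed, and every other variable that changes is already eliminated. Hence the variable of $vv'$ is eliminated.

**Step 5: lengths.** We are left with $g=\alpha+\sum_{v\in V}\mu_vw_v$. Comparing $z(S)$ for two selections that differ only on $\{v,v'\}$ gives $\mu_vd_v=0$. Since $0\le w_v\le d_v$, the term $\mu_vw_v$ vanishes on $P$. Thus $g$ is constant on $P$, and the constant is zero because $F\neq\emptyset$. $\square$

The proof uses the bound on $c$ only to place the intervals $J_v$, and it uses the absence of twins only in Step 4. One further move therefore gives a stronger statement.

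**Theorem 2.** *If $c>\chi_{IC}(G,d)+\max_{v\in V}d_v$, then (5) induces a facet of $P$ for every $i\in V'$ and every clique $K\subseteq N_{G'}(i)$ of $G'$.*

*Proof.* We only have to extend Step 4 to an edge $kk'$ with both ends in $K$. In the tight solution built in Step 2, the vertices $k'$, $k$, and $i$ occupy $[0,0)$, $[0,d_k)$, and $[d_k,d_k)$, respectively. Move $k'$ to $[d_k,d_k)$, and let it follow $k$ and all its unselected neighbors other than $i$. It still precedes $i$ and its other selected neighbors, so we obtain a tight solution. Among the variables not yet eliminated, only that of $kk'$ has changed. $\square$

## 4. Concluding remarks

In this work we have derived the clique facet theorem of [2] from one fixed interval coloring, by moving at most three intervals of a solution $z(S)$. No solution in the argument divides a demand into two nonempty parts. Thus, under the hypothesis of Theorem 2, the unsplit solutions in a clique facet already span its affine hull. We have not treated the other families of inequalities in [2], and it would be interesting to know which of them share this property.
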